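# Exact likelihoods from infimal convolutions of data discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data corrupted by the sum of Gaussian noise and an independent log-concave noise. We ask when the weighted infimal convolution of the two single-noise discrepancies equals the negative log-likelihood of the sum, up to a constant. The weights are normalised so that joint MAP estimation gives $\lambda_1=\lambda_2=1$. We prove that, in every dimension, equality holds for some non-Gaussian log-concave noise if and only if $\lambda_1\ge1\ge\lambda_2$ and $(\lambda_1,\lambda_2)\neq(1,1)$. On the edge $\lambda_2=1$ of this region, the exact noises correspond one-to-one to convex bodies. On the edge $\lambda_1=1$, the exact scalar noises have Laplace tails and are determined, up to translation, by their rate. At the excluded corner we prove a lower bound of optimal order for the likelihood error, with a constant depending only on the dimension.

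## 1 Introduction

Let an image $u$ be observed as $f=u+v+w$, where $v$ and $w$ are independent noise components and $w$ is Gaussian. Maximum A-Posteriori (MAP) estimation minimises a regulariser, such as the total variation, plus the negative log-likelihood of $f-u$. This likelihood is a convolution of two densities and is usually inconvenient to work with.

In [1], Calatroni, De Los Reyes and Schönlieb use instead the infimal convolution of the two single-noise discrepancies; see also [2]. They derive it by joint MAP estimation or, equivalently, by replacing the convolution integral with a supremum. In their experiments both weights are then tuned freely. The model is analysed further in [3], convergence rates are given in [4], and plug-and-play priors are added in [5]. Its statistical derivation would be strongest if the resulting discrepancy were the true negative log-likelihood. In this work we determine, for log-concave noise, the weights for which this is possible.

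The closest earlier results concern conditional means. In [6], Gribonval shows that the conditional mean under Gaussian noise is the proximal map of *some* penalty, which in general differs from the negative log-prior; see also [7, 8]. Our question requires that penalty to be built from the noise density itself, which makes it a nonlinear fixed-point problem. In [8, 9], convolution and infimal convolution are compared as a temperature parameter tends to zero, whereas we keep the noise fixed. Gaussian priors are characterised by linearity of the conditional median in [10], and by one penalty reproducing conditional means at different noise levels in [11]. We know of no earlier non-Gaussian example in which the discrepancy of [1] is exact.

### 1.1 The reference model

Let $q(x)=|x|^2/2$ and $\gamma=(2\pi)^{-n/2}e^{-q}$ on $\mathbb R^n$. Pixelwise grey-value noise corresponds to $n=1$, and colour or correlated noise to larger $n$. After a linear change of variables, the Gaussian component $W$ has density $\gamma$.

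A *potential* is a lower semicontinuous convex function $\phi:\mathbb R^n\to(-\infty,\infty]$ with $0<\int e^{-\phi}<\infty$. The other component $V$ has density proportional to $e^{-\phi}$. We compare
$$
L(y)=-\log(e^{-\phi}*\gamma)(y)\qquad\text{and}\qquad
\Phi^{\lambda_1,\lambda_2}(y)=\min_v\{\lambda_1\phi(v)+\lambda_2q(y-v)\},\tag{1.1}
$$
where $\lambda_1,\lambda_2>0$. Both functions are finite and convex, the first by Prékopa's theorem.

We call $\phi$, or its noise distribution, **exact for $(\lambda_1,\lambda_2)$** if $\Phi^{\lambda_1,\lambda_2}-L$ is constant. The infimal convolution model then returns the true MAP estimate for all data and every regulariser. The Laplace potential used in [1] is never exact: $L$ is smooth, whereas the Huber function $\Phi^{\lambda_1,\lambda_2}$ is not.

**Organisation of the paper.** Section 2 states the results and gives a dual formulation. Section 3 constructs the exact noises, and Section 4 treats the weights outside the closed quadrant. Section 5 proves the lower bound at its corner, and Section 6 concludes. The appendices contain a rigidity argument and the tools used in Section 5.

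## 2 The variational model

Throughout, we write $\lambda=\lambda_1$ and $\kappa=1/\lambda_2-1$.

### 2.1 Main results

**Theorem 2.1.** *Let $n\ge1$. There is a non-Gaussian log-concave noise on $\mathbb R^n$ that is exact for $(\lambda_1,\lambda_2)$ if and only if*
$$\lambda_1\ge1\ge\lambda_2\qquad\text{and}\qquad(\lambda_1,\lambda_2)\ne(1,1).$$

The interior of this region and its two edges carry different kinds of noise.

**Theorem 2.2.**

*(i) Let $\lambda_1>1>\lambda_2$ and $b=\kappa\lambda/(\lambda-1)$. For every nonempty compact convex set $\mathcal C\subset\mathbb R^n$ there is exactly one exact log-concave noise for which $\phi-\operatorname{dist}(\cdot,\mathcal C)^2/(2b)$ is bounded. It is non-Gaussian unless $\mathcal C$ is a point.*

*(ii) Let $\lambda_1>1=\lambda_2$. Every exact log-concave noise has compact support. Every compact convex set with nonempty interior is the support of exactly one such noise.*

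*(iii) Let $\lambda_1=1>\lambda_2$ and $n=1$. After a translation and the addition of a constant, every exact potential is even and satisfies*
$$0\le\phi(v)-R|v|\le1/\kappa,\qquad\lim_{|v|\to\infty}(\phi(v)-R|v|)=0,$$
*for a rate $R>0$ with $e^{\kappa R^2}\le\frac\pi2(1+R)^2$. There is at most one such potential for each $R$. There is one whenever*
$$R\le\lambda_2\qquad\text{or}\qquad1-\lambda_2\le\tfrac\pi6e^{-\kappa R^2}.\tag{2.1}$$

Thus every Laplace density can be made exact, for a suitable $\lambda_2$, by multiplying it by a bounded factor that tends to a positive constant at infinity. The necessary and sufficient conditions in (iii) agree asymptotically: the supremum of the admissible values of $R^2$ is $(1+o(1))\kappa^{-1}\log(1/\kappa)$ as $\kappa\downarrow0$.

For the MAP weights we quantify the failure of exactness. Let $p_y$ be the density of $V$ given $V+W=y$, and let $\mathcal N_y$ be the Gaussian density with the same mean and covariance. Write $\operatorname{osc}=\sup-\inf$.

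**Theorem 2.3.** *For every $n$ there is $c_n>0$ such that every potential on $\mathbb R^n$ satisfies*
$$\operatorname{osc}(\Phi^{1,1}-L)\ \ge\ c_n\sup_y\|p_y-\mathcal N_y\|_{L^1}.$$
*The linear order is optimal: there are non-Gaussian potentials for which both sides are arbitrarily small and comparable.*

These results also determine when the noise decomposition of [1] is optimal in mean square.

**Corollary 2.4.** *For log-concave noise, consider the property that the minimiser $v^*(y)$ in (1.1) equals $\mathbb E[V\mid V+W=y]$ for all $y$. It never holds if $\lambda_1<\lambda_2$. If $\lambda_1=\lambda_2$, it holds precisely for Gaussian noise. If $\lambda_1>\lambda_2$, it holds precisely for the noises of Theorem 2.2(ii) with weights $(\lambda_1/\lambda_2,1)$.*

### 2.2 Dual formulation

We use standard convex duality [12]. In particular, let $F$ be closed, proper and convex, and let $m>0$. Then $F-mq$ is convex if and only if $F^*$ is finite and $q/m-F^*$ is convex; in that case $F^*$ is $C^1$. Bregman distances are written
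$$D_\chi(x,y)=\chi(x)-\chi(y)-\nabla\chi(y)\cdot(x-y).$$

For a potential $\phi$, the conjugate $F=\phi^*$ is finite near $0$. Define
$$\mathcal SF(\xi)=\sup_z\,\log\int e^{\xi\cdot v-\phi(v)}\gamma(v-z)\,dv.$$
Substituting $y=\xi+z$ in the definition of $L^*$ gives $L^*=\mathcal SF+q$. Hence $\phi$ is exact if and only if, for some constant $c$,
$$\mathcal SF(\xi)=\lambda F(\xi/\lambda)+\kappa q(\xi)+c\qquad(\xi\in\mathbb R^n).\tag{2.2}$$

**Lemma 2.5.** *Let $F,\tilde F$ be the conjugates of potentials $\phi,\tilde\phi$.*

*(a) $\mathcal SF$ is closed and convex. If $F\le\tilde F+m$ for a constant $m$, then $\mathcal SF\le\mathcal S\tilde F+m$.*

*(b) $\mathcal SF$ and $F$ have the same domain. On it, $\Delta:=F-\mathcal SF$ satisfies*
$$0\le\Delta(\xi)\le C_\phi+n\log(2+|\xi|+|F(\xi)|),\qquad\Delta(0)>0.$$

*(c) If $\xi\in\partial\phi(z)$, then $\Delta(\xi)\le(\phi*\gamma-\phi)(z)$.*

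*(d) If $m\ge0$ and $F-mq$ is convex, then so is $\mathcal SF-mq$. If moreover $m>0$, write $\phi=q/m-\chi$ with $\chi$ convex. Then*
$$e^{-\Delta(\nabla\phi(z_0))}=\sup_z\int e^{-q(x)/m+D_\chi(z_0+x,z_0)}\gamma(x-z)\,dx\ \ge\ J_m:=\int e^{-q/m}\gamma.\tag{2.3}$$

*Proof.* For (a), $\mathcal SF$ is a supremum of finite convex functions, and $F\le\tilde F+m$ means $\phi\ge\tilde\phi-m$.

For (b), the inequality $\xi\cdot v-\phi(v)\le F(\xi)$ gives $\mathcal SF\le F$. The function $e^{\min\phi-\phi}*\gamma$ is continuous, strictly less than one and vanishes at infinity, so $\Delta(0)>0$.

Next, fix a ball $B$ on which $\phi$ is bounded. For $v\in\operatorname{dom}\phi$ and $0<t<1$, integrate only over $(1-t)v+tB$ and take $z$ to be its centre. Using convexity and taking the supremum over $v$, we obtain
$$\mathcal SF(\xi)\ge(1-t)F(\xi)-Ct(1+|\xi|)+n\log t-C.$$
The domains therefore agree, and $t=(2+|\xi|+|F(\xi)|)^{-1}$ gives the upper bound.

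Part (c) follows from Jensen's inequality and $F(\xi)=\xi\cdot z-\phi(z)$.

For (d), the case $m=0$ is (a). If $m>0$, put $\beta=m/(1+m)$. Completing the square gives
$$q(y)/(1+m)-L(y)=\log\mathbb E\,e^{\chi(\beta y+\sqrt\beta W)}+\text{const}.$$
This is convex by Hölder's inequality, so $L^*-(1+m)q$ is convex. Finally, (2.3) follows from $\xi\cdot v-\phi(v)-F(\xi)=-D_\phi(v,z_0)$ for $\xi=\nabla\phi(z_0)$. ∎

Suppose that $\phi$ is exact and $\lambda\ne1$. By (2.2) and (b), $\operatorname{dom}F=\lambda\operatorname{dom}F$, so $F$ is finite everywhere. Adding a constant to $\phi$, we can arrange $c=0$. Equation (2.2) then becomes
$$F=\mathcal TF,\qquad\mathcal TF(\xi):=\lambda^{-1}\mathcal SF(\lambda\xi)-\kappa\lambda q(\xi).\tag{2.4}$$

## 3 Construction of exact noise models

In this section we prove Theorem 2.2. The support function of $\mathcal C$ is denoted by $\sigma_{\mathcal C}$.

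### 3.1 The case of Gaussian tails

*Proof of (i).* The conjugate of $\operatorname{dist}(\cdot,\mathcal C)^2/(2b)$ is $F_0=bq+\sigma_{\mathcal C}$. Let $\mathcal X$ consist of the functions $F$ with $F-bq$ convex and $F-F_0$ bounded. This space is complete for the uniform distance, and its elements are conjugates of potentials.

Since $\lambda(b-\kappa)=b$, we have $\lambda^{-1}F_0(\lambda\,\cdot)-\kappa\lambda q=F_0$. For $F\in\mathcal X$, every $\xi$ is a gradient of $F^*$, so (2.3) gives $0\le\Delta\le-\log J_b$. Together with Lemma 2.5(d), this shows that $\mathcal T$ maps $\mathcal X$ into itself.

By Lemma 2.5(a), $\mathcal T$ contracts uniform distances by the factor $1/\lambda$. It therefore has a fixed point in $\mathcal X$, and no other fixed point at bounded distance from $F_0$. If the noise is Gaussian, then $\sigma_{\mathcal C}$ is at bounded distance from a quadratic polynomial. By homogeneity it is then linear, so $\mathcal C$ is a point. ∎

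### 3.2 The case of bounded noise

Part (ii) is reminiscent of the Cheng–Yau theorem [13], which attaches to each convex body a unique solution of $\det\nabla^2u=e^u$ blowing up at the boundary. We use the classical method of sub- and supersolutions.

*Proof of (ii).* Here $\kappa=0$.

*Compact support.* Let $F=\mathcal TF$ and $a_k=\max\{1,\max_{|\xi|\le\lambda^k}F(\xi)\}$. Since $F$ has an affine minorant, Lemma 2.5(b) gives
$$a_k\le\lambda a_{k-1}+Ck+n\log a_k\qquad(k\ge1).$$
Using $n\log a_k\le a_k/2+C$, we first get $\log a_k=O(k)$. Then $a_k\le\lambda a_{k-1}+Ck$, so $a_k=O(\lambda^k)$. Thus $F$ grows at most linearly and $\operatorname{dom}\phi$ is bounded.

*Existence.* The function $d=\operatorname{dist}(\cdot,\mathbb R^n\setminus\mathcal C)$ is concave on $\mathcal C$. Set
$$\phi_0=A-\tfrac n{\lambda-1}\log d,\qquad F_0=\phi_0^*.$$
For $z\in\operatorname{int}\mathcal C$, integrate over the ball of centre $z$ and radius $d(z)/2$. On this ball $\phi_0\le\phi_0(z)+C$, and $e^{\xi\cdot(v-z)}$ has mean at least one. Hence
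$$\mathcal SF_0(\xi)\ge\xi\cdot z-\phi_0(z)+n\log d(z)-C=\xi\cdot z-\lambda\phi_0(z)+(\lambda-1)A-C,$$
with $C$ independent of $A$. For large $A$ we therefore have $F_0\le\mathcal TF_0$ and $\phi_0\ge0$. The latter gives $F_0\le\sigma_{\mathcal C}$.

Also $\mathcal T\sigma_{\mathcal C}\le\sigma_{\mathcal C}$. The convex functions $F_k=\mathcal T^kF_0$ thus increase to a convex $F\le\sigma_{\mathcal C}$. Their conjugates $\phi_k$ decrease to a convex function with closure $\phi=F^*$, so $\phi_k\to\phi$ off $\partial\mathcal C$. By bounded convergence, $e^{-\phi_k}\to e^{-\phi}$ in $L^1$, and all these functions have support $\mathcal C$. Hence $\mathcal SF_k\to\mathcal SF$ pointwise and $F=\mathcal TF$.

*Uniqueness.* Translations preserve exactness, so assume $0\in\operatorname{int}\mathcal C$. Let $F,\tilde F$ solve (2.4), with both noises having support $\mathcal C$. For $s>1$, the function $\tilde F_s=\tilde F(s\,\cdot)$ is the conjugate of $\tilde\phi(\cdot/s)$, which is bounded on $\mathcal C$. Therefore $m=\sup(F-\tilde F_s)$ is finite.

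A change of variables and $\gamma(sx)\le\gamma(x)$ give
$$\mathcal S\tilde F_s(\xi)\le\mathcal S\tilde F(s\xi)+n\log s.$$
By Lemma 2.5(a) and (2.4), $m\le(m+n\log s)/\lambda$. Letting $s\downarrow1$ yields $F\le\tilde F$, and equality follows by symmetry. ∎

### 3.3 The case of Laplace tails

When $\lambda=1$ there is no contraction, and convexity is not automatically preserved. We use a monotone iteration that starts from the primitive of the classical travelling wave of the viscous Burgers equation.

*Proof of (iii).* Equation (2.2) says that $\Delta(\xi)=\Delta(0)-\kappa\xi^2/2$ on $\operatorname{dom}F$.

*Shape.* Since $\Delta\ge0$, the domain of $F$ is bounded. Thus $\phi$ is Lipschitz, with limiting slopes $-R_-<0<R_+$. We have
$$\phi*\gamma-\phi=\phi''*k,\qquad k(x)=\mathbb E(W-|x|)_+,\qquad\textstyle\int k=\frac12.$$
Hence $\phi*\gamma-\phi$ vanishes at infinity and has integral $(R_++R_-)/2$. Lemma 2.5(c) gives
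$$0\le\Delta(0)-\kappa(\phi')^2/2\le\phi*\gamma-\phi.$$
Taking limits at $\pm\infty$ shows that $R_+=R_-=:R$ and $\Delta(0)=\kappa R^2/2$. Integration then gives
$$\int(R-|\phi'|)\le\frac1R\int\big(R^2-(\phi')^2\big)\le\frac2\kappa.\tag{3.1}$$
So $\phi-R|\cdot|$ has finite limits at $\pm\infty$. A translation and an additive constant make both limits zero.

Since $\phi$ is $R$-Lipschitz, we also have
$$e^{-\kappa R^2/2}=e^{-\Delta(0)}\ge\mathbb Ee^{-R|W|}\ge\frac{\sqrt{2/\pi}}{1+R},$$
by the standard lower bound for Mills' ratio. This is the stated restriction on $R$.

Let $\mathcal Y$ be the set of continuous convex functions on $[-R,R]$ vanishing at $\pm R$, extended by $+\infty$. These are precisely the conjugates of the potentials with $\phi-R|\cdot|\to0$ at infinity. The normalised exact potentials correspond to the fixed points in $\mathcal Y$ of
$$\mathcal UF(\xi)=\mathcal SF(\xi)+\kappa(R^2-\xi^2)/2.$$

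*Uniqueness.* Suppose two fixed points have $m=\max_{[-R,R]}(F-\tilde F)>0$. The maximum is attained at some $|\xi|<R$. Then $\phi\ge\tilde\phi-m$ and $\mathcal SF(\xi)=\mathcal S\tilde F(\xi)+m$. The supremum defining $\mathcal SF(\xi)$ is attained, because $e^{\xi v-\phi(v)}$ is integrable. As $\gamma>0$, this forces $\phi=\tilde\phi-m$, contradicting the normalisation.

Applying uniqueness to the reflection of $\phi$ shows that $\phi$ is even. Now (3.1) gives $0\le\phi-R|\cdot|\le1/\kappa$.

*Existence.* Assume (2.1). We claim that
$$F\in\mathcal Y,\quad F\le\mathcal UF\qquad\Longrightarrow\qquad\mathcal UF\in\mathcal Y.\tag{3.2}$$
Letting $z\to\pm\infty$ shows that $\mathcal SF(\pm R)=0$. By Lemma 2.5, $\mathcal SF$ is continuous on $[-R,R]$. It remains to prove that $L^*-(1+\kappa)q$ is convex, that is, $L''\le\lambda_2$.

Differentiation and integration by parts give
$$0\le L''(y)=1-\operatorname{Var}_{p_y}V=\operatorname{Cov}_{p_y}(\phi'(V),V).$$
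The variance is thus at most one, and $L''\le R$ by Cauchy–Schwarz. This settles the first case of (2.1).

For the second case, $F\le\mathcal UF$ gives $L\le\Phi^{1,1}+\kappa R^2/2$ by conjugation. Therefore
$$\sup p_y=(2\pi)^{-1/2}e^{L(y)-\Phi^{1,1}(y)}\le(2\pi)^{-1/2}e^{\kappa R^2/2}.$$
A density bounded by $N$ has variance at least $1/(12N^2)$. Hence $L''\le1-\frac\pi6e^{-\kappa R^2}\le\lambda_2$, and (3.2) follows.

Now take $\phi_0(v)=\frac Ra\log(2\cosh av)$, so that $F_0=\phi_0^*\in\mathcal Y$. For $\xi=\phi_0'(z)=R\tanh az$, the symmetry of $W$ gives
$$(\phi_0*\gamma-\phi_0)(z)=\frac R{2a}\mathbb E\log\Big(1+\big(1-\tfrac{\xi^2}{R^2}\big)\sinh^2aW\Big)\le\frac{R^2-\xi^2}{2aR}\,\mathbb E\sinh^2aW.$$
Choose $a>0$ so small that $\mathbb E\sinh^2aW\le\kappa aR$. Then $F_0\le\mathcal UF_0$ by Lemma 2.5(c).

By (3.2) and monotonicity, the iterates $\mathcal U^kF_0$ increase and stay in $\mathcal Y$. Their limit is convex and lies between $F_0$ and $0$ on $[-R,R]$, so it belongs to $\mathcal Y$. The convergence is uniform by Dini's theorem. Lemma 2.5(a) then shows that the limit is a fixed point. ∎

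## 4 Weights outside the quadrant

We shall use the following observation: if $\chi$ is finite and convex with $\chi(v)=o(|v|^2)$, then
$$\inf_z(\chi*\gamma-\chi)(z)=0.\tag{4.1}$$
Indeed, a lower bound $\delta>0$ would give $\mathbb E\chi(\sqrt kW)\ge\chi(0)+k\delta$ for all integers $k\ge1$, whereas the left side is $o(k)$.

**Proposition 4.1.** *If $\lambda_1\ge1$ and $\lambda_2>1$, no potential is exact.*

*Proof.* On $\operatorname{dom}F$, equation (2.2) reads
$$\Delta(\xi)=F(\xi)-\lambda F(\xi/\lambda)-\kappa q(\xi)-c.\tag{4.2}$$
Since $\lambda\ge1$ and $\kappa<0$, convexity gives $\Delta\ge\Delta(0)+|\kappa|q$. By Lemma 2.5(b) and the affine minorant of $F$, it follows that $F(\xi)/|\xi|^2\to\infty$ as $|\xi|\to\infty$. So $\phi$ is finite and $o(|v|^2)$. Now (4.1) and Lemma 2.5(c) give $\inf\Delta=0$, contradicting $\Delta(0)>0$. ∎

**Proposition 4.2.** *If $\lambda_1<1$ and $\phi$ is an exact potential, then $\lambda_2>1$ and the noise is Gaussian.*

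*Proof.* Here $F$ is finite and we take $c=0$. Convexity and (4.2) give $0\le\Delta\le\Delta(0)-\kappa q$. Thus $\kappa\le0$ and $b=\kappa\lambda/(\lambda-1)\ge0$.

If $F-mq$ is convex for some $m\ge0$, then (2.4) and Lemma 2.5(d) show that $F-\lambda(m-\kappa)q$ is convex. The iteration $m\mapsto\lambda(m-\kappa)$, started at zero, increases to $b$. Hence $G=F-bq$ is convex, and (4.2) becomes
$$0\le\Delta(\xi)=G(\xi)-\lambda G(\xi/\lambda)\le\Delta(0).\tag{4.3}$$
In particular, $\lambda^kG(\xi/\lambda^k)\le G(\xi)$ for all $k$. So $G$ grows at most linearly and $G^*$ has bounded domain.

Suppose $b=0$. Then $\operatorname{dom}\phi$ is bounded, and for a unit vector $e$,
$$e^{-\Delta(te)}\le\int e^{te\cdot v-\phi(v)-F(te)}\,dv\longrightarrow0\qquad(t\to\infty).$$
Indeed, the integrand is at most one and tends to zero in the interior of the domain. This contradicts (4.3). Hence $b>0$, that is, $\lambda_2>1$.

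We can now write $\phi=q/b-\chi$, where
$$\chi(v)=\sup_a\{(a\cdot v-q(a))/b-G^*(a)\}$$
is convex and Lipschitz. By (4.1), there are points $z_k$ with $\int D_\chi(z_k+x,z_k)\gamma(x)\,dx\to0$. We have $0\le D_\chi(z_k+x,z_k)\le C|x|$, and $e^{-q/b}*\gamma$ has maximum $J_b$. Dominated convergence along a subsequence in (2.3) therefore gives $e^{-\Delta(\nabla\phi(z_k))}\to J_b$.

By (4.3), $e^{-\Delta(0)}\le J_b$. Apply (2.3) with $z_0$ a minimiser of $\phi$ and $z=0$. It forces $D_\chi(\cdot,z_0)=0$, so $\chi$ is affine. ∎

## 5 A lower bound for the MAP weights

From now on, constants $C$ depend only on $n$. It is convenient to work in an affinely invariant class. Let $\mathcal H$ be the set of potentials $h$ with $h(x)/|x|\to\infty$, and put
$$K_h(\theta)=\log\int e^{\theta\cdot x-h(x)}dx,\qquad p_\theta=e^{\theta\cdot x-h(x)-K_h(\theta)},\qquad\varepsilon(h)=\operatorname{osc}(K_h-h^*).$$
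For $h=\phi+q$, these are the densities of Theorem 2.3, and $\varepsilon(h)=\operatorname{osc}(\Phi^{1,1}-L)$.

Let $M(h)$ be the supremum of the absolute skewnesses of all one-dimensional marginals of all the $p_\theta$. By (B.1), $M\le C$.

To *normalise $h$ at $\theta$* is to replace $e^{-h}$ by the density of $\Sigma^{-1/2}(X-\mu)$, where $X\sim p_\theta$ has mean $\mu$ and covariance $\Sigma$. This changes neither $\varepsilon$ nor $M$.

Suppose $\varepsilon\le1$. Since $\sup p_\theta=e^{h^*(\theta)-K_h(\theta)}$ and $\nabla^2K_h(\theta)$ is the covariance of $p_\theta$, (B.1) gives $\operatorname{osc}\log\det\nabla^2K_h\le C$. By Lemma B.1, $K_h$ is superlinear. Hence $g=K_h^*$ is finite and smooth. Conjugation and differentiation give
$$\operatorname{osc}(g-h)=\varepsilon,\qquad\operatorname{osc}\log\det\nabla^2g\le C,\qquad|\nabla^3g[z,z,z]|\le M(\nabla^2g[z,z])^{3/2}.\tag{5.1}$$

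We need the following qualitative fact as a first step. It is proved in Appendix A to keep the paper self-contained. The contribution of this section is the linear estimate built on it.

**Proposition 5.1.** *If $h\in\mathcal H$ and $\varepsilon(h)=0$, then $h$ is quadratic.*

**Lemma 5.2.** *If $h_j\in\mathcal H$ and $\varepsilon(h_j)\to0$, then $M(h_j)\to0$.*

*Proof.* Otherwise, pass to a subsequence and normalise so that a marginal of $e^{-h_j}$ has skewness bounded away from zero. By (B.1), the third derivatives of $K_{h_j}$ are uniformly bounded near zero. Thus $|\theta|^2/4\le K_{h_j}\le|\theta|^2$ on a fixed ball. By (B.3),
$$C^{-1}|\theta|^{1+1/A}-C\le K_{h_j}(\theta)\le C(1+|\theta|^A).$$
The conjugates $g_j$ therefore have uniform superlinear lower bounds and polynomial upper bounds. So do the $h_j$, by (5.1) and $\int e^{-h_j}=1$.

A subsequence converges locally uniformly to some $h\in\mathcal H$. The growth bounds give pointwise convergence of $K_{h_j}$ and $h_j^*$, and convergence of all moments. Hence $\varepsilon(h)=0$. By Proposition 5.1 the third moments tend to zero, a contradiction. ∎

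*Proof of Theorem 2.3.* We may assume $\varepsilon\le1$, since the $L^1$ distance is at most two.

*Step 1: reduction to skewness.* If $h$ is normalised, then $g$ and $q$ agree to second order at zero. By (5.1) and the basic estimate for self-concordant functions [14, Theorem 2.1.1],
$$(1-M|x|/2)^2I\le\nabla^2g(x)\le(1-M|x|/2)^{-2}I\qquad(M|x|<2).$$
For $M|x|\le1$, this gives
$$\|\nabla^2(g-q)(x)\|\le CM|x|,\qquad g(x)\ge|x|^2/8.\tag{5.2}$$
For $M|x|>1$, convexity gives $g(x)\ge|x|/(8M)$. Consequently, for all $x$,
$$|e^{-g(x)}-e^{-q(x)}|\le CM(1+|x|)^3e^{-\min\{|x|^2,\,|x|/M\}/8}.\tag{5.3}$$
Since $\operatorname{osc}(g-h)=\varepsilon$, we obtain $\|e^{-h}-\gamma\|_{L^1}\le C(M+\varepsilon)$. As we may normalise at any $\theta$, it suffices to prove $M\le C\varepsilon$.

*Step 2: linearisation.* Suppose instead that $M_j>0$ and $\varepsilon_j=o(M_j)$ along a sequence $h_j$. Then $\varepsilon_j\to0$, and $M_j\to0$ by Lemma 5.2.

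Normalise $h_j$ at arbitrary points $\theta_j$. By (5.2), a subsequence of $(g_j-q)/M_j$ converges locally uniformly to a function $\psi$ with $|\psi(x)|\le C|x|^3$. By (5.3),
$$M_j^{-1}(e^{-g_j}-e^{-q})\to-\psi e^{-q}\quad\text{in }L^1(e^{r|x|}dx)\text{ for every }r>0.\tag{5.4}$$
Therefore, pointwise,
$$K_{g_j}=\tfrac n2\log2\pi+q-M_j\,\psi*\gamma+o(M_j),\qquad K_{h_j}=g_j^*=q-M_j\psi+o(M_j).$$
The second expansion holds because the maximiser defining $g_j^*(\theta)$ tends to $\theta$.

We have $\operatorname{osc}(K_{g_j}-K_{h_j})\le\varepsilon_j=o(M_j)$, so $\psi*\gamma-\psi$ is constant. The Fourier transform of $\psi$ is then supported at zero, and $\psi$ is a polynomial. The bound $|\psi|\le C|x|^3$ makes it a homogeneous cubic, possibly zero. In particular,
$$K_{g_j}(0)=\tfrac n2\log2\pi+o(M_j).\tag{5.5}$$
This argument applies to every subsequence and every choice of the $\theta_j$. Hence (5.5) holds uniformly over all normalisations.

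Normalising at $\theta=\nabla g(y)$ replaces $g$ by $\tilde g(x)=D_g(y+\nabla^2g(y)^{-1/2}x,y)$. Thus
$$K_{\tilde g}(0)=\tfrac12\log\det\nabla^2g(y)+K_g(\theta)-K_h(\theta).$$
Together with (5.5), this yields
$$\operatorname{osc}\log\det\nabla^2g_j=o(M_j).\tag{5.6}$$

*Step 3: removing the cubic.* Now normalise so that a marginal of $e^{-h_j}$ has absolute skewness at least $M_j/2$. For large $j$, Lemma B.2 applies to $g_j$, by (5.2), (5.6) and $\nabla^2g_j(0)=I$. It shows that $g_j$ is within $o(M_j)$ of a quadratic polynomial on the unit ball.

On that ball, $\psi$ is thus a uniform limit of polynomials of degree at most two. Hence $\psi=0$. By (5.4) and $\varepsilon_j=o(M_j)$, all third moments of $e^{-h_j}$ are $o(M_j)$. This contradiction proves the inequality.

*Optimality.* Take $\phi_t=q+t\cos v_1$ with $0<t\le1$. Both $L$ and $\Phi^{1,1}$ differ by at most $t$ from their values at $t=0$, so $\varepsilon\le4t$. Expanding in $t$ gives
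$$p_0-\mathcal N_0=t\,\pi^{-n/2}\big(Q(v)-\cos v_1\big)e^{-|v|^2}+O(t^2)\quad\text{in }L^1,$$
where $Q$ is a quadratic polynomial. The leading term is nonzero, so both sides of the inequality have order $t$. ∎

*Proof of Theorem 2.1.* Theorem 2.2 gives the examples. On the edge $\lambda_1=1$, take $R\le\lambda_2$ and the potential $\sum_i\phi(v_i)$, for which both functions in (1.1) split into sums. Propositions 4.1 and 4.2 exclude the complement of the closed quadrant. At $(1,1)$, exactness and Theorem 2.3 make $p_0\propto e^{-\phi-q}$ Gaussian. ∎

*Proof of Corollary 2.4.* We have $\nabla\Phi^{\lambda_1/\lambda_2,1}(y)=y-v^*(y)$ and $\nabla L(y)=y-\mathbb E[V\mid V+W=y]$. The property is therefore exactness for $(\lambda_1/\lambda_2,1)$. Apply Proposition 4.2, Theorem 2.1 and Theorem 2.2(ii), noting that Gaussian noises are exact for $(1,1)$ by completing the square. ∎

## 6 Conclusions and outlook

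For additive log-concave noise, we have determined the weights for which the discrepancy of [1] can be the exact likelihood of a non-Gaussian mixture. The joint MAP weights never achieve this, and neither does any common multiple of them. Every ratio $\lambda_1/\lambda_2>1$ achieves it, at a suitable common scale and for suitable noise. Tuning the two weights separately can thus give an exact statistical model where joint MAP estimation cannot.

The following problems remain open:

- finding all exact noises in the interior of the quadrant, and on the edge $\lambda_1=1$ when $n\ge2$;
- deciding whether $c_n$, which our proof does not make explicit, can be independent of $n$;
- extending the results to noise that is signal-dependent or not log-concave.

## Appendix A. Proof of Proposition 5.1

The proposition is an integral analogue of the Jörgens–Calabi–Pogorelov theorem; see [15]. The proof uses a discrete-time version of the Bakry–Émery interpolation argument [16].

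By (5.1), $h$ is smooth, $H=\nabla^2h$ is positive definite, and Lemma B.1 applies. In particular, $h$ and $\nabla h$ grow at most polynomially. The symmetric Bregman distance $s(x,y)=D_h(x,y)+D_h(y,x)$ satisfies
$$s(x,z)\le A\max\{s(x,y),s(z,y)\}.\tag{A.1}$$

*Step 1: a Markov chain.* Let $(X_k)$ have transition kernel $P(y,dx)=p_{\nabla h(y)}(x)\,dx$. As $K_h-h^*$ is constant, $P(y,\cdot)$ has mean $y$ and covariance $H(y)^{-1}$. Integration by parts gives
$$P\nabla h=\nabla h,\qquad\operatorname{Cov}_y(X_1,\nabla h(X_1))=I,\qquad\operatorname{Cov}_y\nabla h(X_1)=PH(y).\tag{A.2}$$
These integrations are justified by the growth bounds and, for the last identity, by cutoffs and $H\ge0$. It follows that $P[s(\cdot,y)]=s(\cdot,y)+n$, so
$$\mathbb E_y\,s(X_k,y)=nk.\tag{A.3}$$

Put $\Gamma(f)=\nabla f\cdot H^{-1}\nabla f$. For bounded measurable $f$ we have $\nabla Pf(y)=H(y)\operatorname{Cov}_y(f(X_1),X_1)$. Cauchy–Schwarz gives the first inequality in
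$$\Gamma(Pf)\le Pf^2-(Pf)^2\le P\Gamma(f).$$
The second is the Brascamp–Lieb inequality [17], valid for square-integrable locally Lipschitz $f$. Applying it to linear functions, and Cauchy–Schwarz to (A.2), we get
$$H^{-1}\le PH^{-1},\qquad H\le PH.\tag{A.4}$$

The variance $\operatorname{Var}_yf(X_k)$ is the sum over $0\le j<k$ of $P^j[Pf_j^2-(Pf_j)^2](y)$, where $f_j=P^{k-1-j}f$. Iterating the one-step bounds therefore gives, for bounded $f$,
$$k\,\Gamma(P^kf)(y)\le\operatorname{Var}_yf(X_k)\le k\,P^k\Gamma(f)(y),\tag{A.5}$$
with $f$ locally Lipschitz in the upper bound.

*Step 2: a moment bound.* Let $d$ be the Riemannian distance of the metric $H$. For $x\ne y$, take $k=\lceil d(x,y)^2\rceil$. By (A.5), $|P^k(x,E)-P^k(y,E)|\le1/2$ for every Borel set $E$.

By (A.3), the sets $\{s(\cdot,x)\le5nk\}$ and $\{s(\cdot,y)\le5nk\}$ then have $P^k(x,\cdot)$-measure at least $4/5$ and $3/10$, respectively. They intersect, so (A.1) gives
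$$s(x,y)\le C(1+d(x,y)^2).\tag{A.6}$$

Now let $k\ge1$ be arbitrary. Set $E=\{s(\cdot,y)\le2nk\}$ and $\rho=\min\{d(\cdot,E),N\}$. Then $\Gamma(\rho)\le1$ almost everywhere, and $\rho(X_k)=0$ with probability at least $1/2$. A random variable with the latter property has second moment at most twice its variance. Applying (A.5) to $\rho$ and $\rho^2$, we obtain
$$\mathbb E_y\rho(X_k)^2\le2k,\qquad\mathbb E_y\rho(X_k)^4\le16k^2.$$
Letting $N\to\infty$ and using (A.1) and (A.6) gives
$$\mathbb E_y\,s(X_k,y)^2\le Ck^2.\tag{A.7}$$

*Step 3: the Hessian is bounded.* Put $\xi=X_k-y$ and $\eta=\nabla h(X_k)-\nabla h(y)$. They are square-integrable by (A.7) and the superlinearity of $h$ and $h^*$. By (A.2) they are sums of martingale increments, and (A.2) and (A.4) give
$$\mathbb E\xi\xi^T\ge kH(y)^{-1},\qquad\mathbb E\eta\eta^T\ge kH(y),\qquad\mathbb E\xi\eta^T=kI.$$

Take an independent chain started at $y'$, with corresponding variables $\xi',\eta'$. Then $s(X_k,X'_k)$ is a function of $X_k$, plus a function of $X'_k$, minus $Z=\xi\cdot\eta'+\xi'\cdot\eta$. All three terms are square-integrable, and $Z$ is orthogonal to the first two. Moreover, $\mathbb E[(\xi\cdot\eta')(\xi'\cdot\eta)]=nk^2\ge0$. By (A.1) and (A.7),
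$$k^2\operatorname{tr}\big(H(y)^{-1}H(y')\big)\le\mathbb EZ^2\le\mathbb E\,s(X_k,X'_k)^2\le C\big(k^2+s(y,y')^2\big).$$
Letting $k\to\infty$ shows that $H$ and $H^{-1}$ are bounded on $\mathbb R^n$.

*Step 4: the Hessian is constant.* By (A.4) and submartingale convergence, $H(X_k)$ converges almost surely to an invertible matrix $H_\infty$. The bounded function $m(y)=\mathbb E_yH_\infty$ satisfies $Pm=m$. By (A.5), it is a constant matrix $H_0$.

The Markov property gives $\mathbb E[H_\infty\mid X_0,\dots,X_k]=H_0$ for every $k$, so $H_\infty=H_0$ almost surely. Finally, (A.4) gives both $H(y)\le H_0$ and $H(y)^{-1}\le H_0^{-1}$. Hence $H\equiv H_0$. ∎

## Appendix B. Log-concave densities and the Monge–Ampère equation

A log-concave density $p$ on $\mathbb R^n$ with mean zero and identity covariance satisfies [18, Section 5]
$$C^{-1}\le\sup p\le C,\qquad\int e^{|x|/C}p(x)\,dx\le C.\tag{B.1}$$

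We also use the comparison principle and the following classical results [15, 19].

- *Alexandrov's estimate.* If $u$ is smooth and convex in a bounded convex domain $S$, continuous on its closure and zero on $\partial S$, then
$$|u(x)|^n\le C(\operatorname{diam}S)^{n-1}\operatorname{dist}(x,\partial S)\int_S\det\nabla^2u.$$
- *Solvability and interior regularity.* On a smooth, bounded, uniformly convex domain, $\det\nabla^2u=1$ has a smooth convex solution with zero boundary values. Its derivatives of each order are bounded in terms of that order, $n$, the inradius, the diameter and the distance to the boundary.

The next two lemmas are standard in substance. The first belongs to Caffarelli's theory of sections [20], and the second follows the comparison method of Jian and Wang [21].

**Lemma B.1.** *Let $u$ be smooth on $\mathbb R^n$, with $\nabla^2u>0$ and $\operatorname{osc}\log\det\nabla^2u\le\Lambda$. There is $A=A(n,\Lambda)\ge2$ such that*
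$$D_u(x,z)+D_u(z,x)\le A\max\{D_u(x,y),D_u(z,y)\}.\tag{B.2}$$
*If $u(0)=0$ and $\nabla u(0)=0$, then*
$$t^{1+1/A}u(x)\le u(tx)\le t^Au(x)\qquad(t\ge1).\tag{B.3}$$

*Proof.* Subtract the tangent plane at $y$, and rescale $u$ so that the maximum in (B.2), if nonzero, is one. The set $S=\{u<2\}$ is bounded by strict convexity. By John's lemma, an affine change of variables gives $B_1\subset S\subset B_n$.

Then $|\nabla u|\le4$ on $B_{1/2}$, so $\inf\det\nabla^2u\le8^n$ and $\det\nabla^2u\le8^ne^\Lambda$. Alexandrov's estimate bounds the distances of $x$ and $z$ from $\partial S$ from below. Convexity then bounds $\nabla u(x)$ and $\nabla u(z)$. This proves (B.2), whose left side is $(x-z)\cdot(\nabla u(x)-\nabla u(z))$.

Taking $z=0$ with $y=0$, and then with $y=x$, gives $(1+1/A)u(x)\le x\cdot\nabla u(x)\le Au(x)$. Integration along rays gives (B.3). ∎

**Lemma B.2.** *There is $\delta_0(n)>0$ with the following property. Let $g$ be smooth and convex on $\mathbb R^n$, with $g(0)=0$, $\nabla g(0)=0$ and $B_1\subset\{g<1\}\subset B_2$. If $|\log\det\nabla^2g|\le\delta\le\delta_0$ everywhere, then $g$ is within $C\delta$ of a quadratic polynomial on $B_1$.*

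*Proof.* Put $S_k=\{g<4^k\}$. Let $u_k$ solve $\det\nabla^2u_k=1$ in $S_{k+2}$, with $u_k=g$ on the boundary. Comparison with $4^{k+2}+e^{\pm\delta/n}(g-4^{k+2})$ gives $|u_k-g|\le C\delta4^k$.

Divide lengths by $2^k$ and function values by $4^k$. By John's lemma and comparison with paraboloids, a unimodular affine map puts $S_{k+3}$ between balls of radii $1/C$ and $C$. Each of $S_k,\dots,S_{k+3}$ then has inradius at least $1/C$, by convexity. Their consecutive boundaries are at least $1/C$ apart, by Alexandrov's estimate.

On $S_{k+1}$, the Hessians of $u_k$ and $u_{k+1}$ are therefore uniformly positive definite and bounded in $C^2$. The difference $u_{k+1}-u_k$ solves a uniformly elliptic linear equation with coefficients bounded in $C^2$. Schauder estimates give $\|u_{k+1}-u_k\|_{C^3(S_k)}\le C\delta$.

Return to the original variables and set $\|z\|_k^2=\nabla^2u_k(0)[z,z]$. On $B_1\subset S_k$ we have shown that
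$$|\nabla^3u_k[z,z,z]|\le C2^{-k}\|z\|_k^3,$$
$$|\nabla^m(u_{k+1}-u_k)[z,\dots,z]|\le C\delta\,2^{(2-m)k}\|z\|_k^m\qquad(m=2,3).$$

For $k=0$ no affine map is needed, so $\|z\|_0\le C|z|$. The case $m=2$ then gives $\|z\|_k\le C(1+C\delta)^k|z|$. Choose $\delta_0$ so that $(1+C\delta_0)^3\le3/2$. Then $\nabla^3u_k\to0$ on $B_1$, and summing the case $m=3$ gives $|\nabla^3u_0|\le C\delta$ there. The second-order Taylor polynomial of $u_0$ at zero has the required property. ∎
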